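\documentclass[11pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath, amssymb, mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Law}{\mathrm{Law}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{Semilinear Schr\"odinger Bridges via a Single Gap Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Grau and Henry-Labord\`ere on
Schr\"odinger bridges with law-dependent running and terminal costs. It rests
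on one classical identity for the mean-square gap between a control and the
logarithmic gradient of a positive potential. The gap vanishes at the candidate
solution, which therefore minimizes it in each argument. Varying the control
gives optimality and uniqueness. Varying the potential gives the second equation
of the Schr\"odinger system, together with its endpoint values. The hypotheses
are those of the original theorem. The proof does not use the Fokker-Planck
equation and never differentiates the optimal density.
\end{abstract}

\maketitle

\section{Introduction}

A Schr\"odinger bridge steers a Brownian particle from one law to another with
the least control energy \cite{DaiPra,Leonard}. Its drift is the logarithmic
gradient of a potential $\varphi$, and its marginal density is the product of
$\varphi$ with a second potential $\bar\varphi$ running in the opposite time
direction. Grau and Henry-Labord\`ere \cite[Theorem~2.1]{GHL} show that this
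description persists when convex costs of the marginal law are added. The
potentials then solve two semilinear equations, tied together at the endpoints
by a nonlinear Sinkhorn system. Their generative model is built on this theorem.

Their proof starts from a solution of the mean-field game (MFG) system, which
consists of a Hamilton-Jacobi-Bellman (HJB) equation and a Fokker-Planck
equation. Besides a convexity inequality, it contains three separate
calculations: a verification by It\^o's formula, a Cole-Hopf transformation of
the HJB equation, and an expansion of the Fokker-Planck operator on a product.

This note shows that one calculation is enough, provided it is made for an
arbitrary potential and not only for the optimal one. Specifically:
\begin{enumerate}
  \item We derive the whole theorem from one identity for a nonnegative
  functional $R(\alpha,\psi)$ of a control $\alpha$ and a potential $\psi$.
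  The complete proof is Appendix~\ref{app:proof}.

  \item We obtain the equation for $\bar\varphi$ as the first-order condition
  of $R$ in $\psi$. This takes one derivative of a quotient in a real parameter,
  and needs no regularity of the density.

  \item As a supplement, not needed for the theorem, we use the same identity
  to show that the nonlinear Sinkhorn system has no other regular solution.
\end{enumerate}

\subsection{Related work}

\paragraph{Verification and changes of variables.}
The closest argument is \cite[Appendix~A]{GHL}. We keep three of its
ingredients: the completed square, the tangent inequality for monotone
couplings, and pathwise uniqueness. Completing the square after a logarithmic
transformation goes back to Fleming \cite{Fleming} and, for bridges, to Dai Pra
\cite{DaiPra}. The link between monotone MFG systems and convex control is due
to Lasry and Lions \cite{LL}; see \cite[Section~8]{BHP} for a verification at the
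level of PDEs. The passage from the MFG system to two semilinear heat equations
was introduced in \cite{GLL}. It is checked in \cite[Proposition~1]{Gueant}, as
in \cite{GHL}, by differentiating the product of the potentials.

\paragraph{Entropy on path space.}
Benamou, Carlier, Di Marino and Nenna \cite{BCDN} identify quadratic variational
MFGs with entropy minimization by time discretization and $\Gamma$-convergence.
For costs linear in the law, Raginsky \cite{Raginsky} treats bridges through the
Gibbs principle and the Feynman-Kac and Girsanov theorems. Our argument does not
pass through path measures.

\paragraph{Variational formulas in the potential.}
The identity we use is not new. For gradient drifts, and in the variable
$\log\psi$, it is the entropic action matching decomposition of Neklyudov,
Brekelmans, Severo and Makhzani \cite[Section~3.1]{AM}, from which we take the
word \emph{gap}. Its dependence on $\psi$ is a parabolic form of the functional
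$\int (L\psi/\psi)\,\dd\mu$ of Donsker and Varadhan \cite{DV}. It is a familiar
feature of that functional that, at a minimizer $\psi$, the measure $\mu/\psi$
solves an adjoint equation. We borrow this idea. Our contribution is to notice
that the verification step already supplies such a minimizer, so that the
factorization needs no calculation of its own.

\section{Semilinear Schr\"odinger bridges}

Let $W$ be a Brownian motion in $\R^d$ on a filtered probability space, and let
$X_0\sim\mu_0$ be measurable at time $0$. A subscript $t$ denotes evaluation at
time $t$, and we write
\[
D:=\partial_t+\tfrac12\Delta,
\qquad
\langle u,m\rangle:=\int_{\R^d}u(x)\,m(x)\,\dd x .
\]

\subsection{Formulation}

A control is a progressively measurable process $\alpha$ with
$\E\int_0^T|\alpha_t|^2\,\dd t<\infty$. Controls that agree
$\dd t\otimes\dd\PP$-a.e.\ are identified, and $\mathcal A$ is the set of all
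controls. The state is $X^\alpha_t:=X_0+\int_0^t\alpha_s\,\dd s+W_t$, and
$m^\alpha_t$ is its density.\footnote{As in \cite{GHL}, the existence of this
density belongs to the formulation. To check it, switch $\alpha$ off when its
energy reaches $n$. The resulting state has a density by Girsanov's theorem, and
it equals $X^\alpha_t$ on $\{\int_0^T|\alpha_s|^2\,\dd s<n\}$. Then let
$n\to\infty$.}
Given $c>0$ and costs $f,g$ with values in $(-\infty,+\infty]$, the problem is to
minimize over $\mathcal A$
\begin{equation}\label{eq:J}
J(\alpha):=\frac1{2c}\,\E\int_0^T|\alpha_t|^2\,\dd t
+\int_0^T f(t,m^\alpha_t)\,\dd t+g(m^\alpha_T).
\end{equation}
With $F$ and $G$ the derivatives of $f$ and $g$ in the density, the associated
MFG system is
\begin{align}
&Dv^*-\tfrac c2|\nabla v^*|^2+F(t,x,m^*_t)=0,
&& v^*_T=G(\cdot,m^*_T),\label{eq:HJB}\\
&\partial_t m^*=c\,\nabla\!\cdot(m^*\nabla v^*)+\tfrac12\Delta m^*,
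&& m^*_0=\mu_0.\label{eq:FP}
\end{align}
The hypotheses (A1)-(A4) of \cite{GHL} are listed in
Appendix~\ref{app:assumptions}. They say that $F$ and $G$ exist and are
monotone, that $\mu_0$ has a second moment, and that this system has a regular
solution $(v^*,m^*)$.

\subsection{Main result}

\begin{theorem}[Semilinear Schr\"odinger bridge, {\cite[Theorem~2.1]{GHL}}]
\label{thm:main}
Under \textnormal{(A1)-(A4)}, set
\[
\varphi_t:=e^{-cv^*_t},\qquad \bar\varphi_t:=m^*_{T-t}/\varphi_{T-t}.
\]
Then $J$ has exactly one minimizer in $\mathcal A$, and the optimal state
satisfies
\begin{equation}\label{eq:SDE}
\dd X_t=\nabla\log\varphi(t,X_t)\,\dd t+\dd W_t,
\qquad \Law(X_t)=\varphi_t\,\bar\varphi_{T-t}.
\end{equation}
The potentials solve
\begin{align}
\partial_t\varphi_t+\tfrac12\Delta\varphi_t
&=c\,\varphi_t\,F(t,x,\varphi_t\bar\varphi_{T-t}),\label{eq:PDE1}\\
\partial_t\bar\varphi_t+\tfrac12\Delta\bar\varphi_t
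&=c\,\bar\varphi_t\,F(T-t,x,\bar\varphi_t\varphi_{T-t}),\label{eq:PDE2}
\end{align}
and their endpoint values solve the nonlinear Sinkhorn system
\begin{equation}\label{eq:sinkhorn}
\varphi_0\,\bar\varphi_T=\mu_0,
\qquad
\bar\varphi_0\,\varphi_T=G^{-1}\big(-\tfrac1c\log\varphi_T,\cdot\big).
\end{equation}
\end{theorem}

\noindent
The proof is in Appendix~\ref{app:proof}. As in \cite{GHL}, the notation
$m=G^{-1}(w,\cdot)$ means $G(\cdot,m)=w$. This determines $m$ when the
monotonicity of $G$ is strict, since two such densities make the pairing in (A2)
vanish.

\begin{remark}[Classical and weak solutions]\label{rmk:weak}
Equation \eqref{eq:PDE1} holds pointwise. So does \eqref{eq:PDE2} when $m^*$ is
of class $C^{1,2}$, that is, when the solution in (A4) is understood
classically. Whatever the regularity of $m^*$, we prove \eqref{eq:PDE2} in the
weak form
\begin{equation}\label{eq:weak}
\int_0^T\big\langle Dh_t-c\,F(t,\cdot,\varphi_t\bar\varphi_{T-t})\,h_t,\;
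\bar\varphi_{T-t}\big\rangle\,\dd t
=\langle h_T,\bar\varphi_0\rangle-\langle h_0,\bar\varphi_T\rangle
\end{equation}
for all $h\in C^{1,2}_c([0,T]\times\R^d)$. Here $h$ need not vanish at $t=0$ or
$t=T$, so \eqref{eq:weak} also records that the equation carries $\bar\varphi_T$
to $\bar\varphi_0$.
\end{remark}

In \cite{GHL} the terminal potentials are said to be characterized by
\eqref{eq:sinkhorn}, and what is proved there is that they satisfy it. The
converse is also true.

\begin{proposition}[Converse]\label{prop:converse}
Under \textnormal{(A1)-(A4)}, let $(\psi,\bar\psi)$ solve \eqref{eq:PDE1},
\eqref{eq:sinkhorn} and \eqref{eq:weak} in place of $(\varphi,\bar\varphi)$.
Suppose that $\psi>0$, that $\log\psi$ has the smoothness, Lipschitz and growth
properties asked of $v^*$ in \textnormal{(A4)}, and that
$\rho_t:=\psi_t\bar\psi_{T-t}$ is a weakly continuous curve of probability
densities with bounded first moments. Then the feedback $\nabla\log\psi$ is
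optimal, $\rho=m^*$, and $(\psi_T,\bar\psi_T)=(\varphi_T,\bar\varphi_T)$ a.e.
\end{proposition}

\noindent
Appendix~\ref{app:converse} contains the proof. Theorem~\ref{thm:main} does not
depend on it.

\section{The gap identity}

\begin{definition}[Potentials and gap]\label{def:gap}
A \emph{potential} is a function $\psi=e^w$ with $w\in C^{1,2}([0,T]\times\R^d)$
and $|w|+|Dw|+|\nabla w|^2\le C(1+|x|^2)$ for some $C$. The \emph{gap} between a
control $\alpha$ and a potential $\psi$ is
\[
R(\alpha,\psi):=\frac12\,\E\int_0^T
\big|\alpha_t-\nabla\log\psi(t,X^\alpha_t)\big|^2\,\dd t\;\ge\;0 .
\]
\end{definition}

\begin{proposition}[Gap identity]\label{prop:gap}
For every control $\alpha$ and every potential $\psi$,
\begin{equation}\label{eq:gap}
R(\alpha,\psi)=\frac12\,\E\int_0^T|\alpha_t|^2\,\dd t
+\int_0^T\Big\langle\frac{D\psi_t}{\psi_t},m^\alpha_t\Big\rangle\dd t
-\langle\log\psi_T,m^\alpha_T\rangle+\langle\log\psi_0,\mu_0\rangle .
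\end{equation}
\end{proposition}

\noindent
This is Step~1 of Appendix~\ref{app:proof}.

\begin{remark}[Two readings]
For $\psi=\varphi$, the right-hand side of \eqref{eq:gap} is, up to a constant,
$cJ(\alpha)$ with $f$ and $g$ replaced by their tangents at $m^*$. This is why
\eqref{eq:gap} yields optimality. For fixed $\alpha$, the potential enters only
through a quotient and two logarithms, so a derivative in $\psi$ divides the
density by $\psi$. This is where the second potential $m^*/\varphi$ comes from.
\end{remark}

\section{Discussion}

Compared with the six steps of \cite[Appendix~A]{GHL}, the argument saves work in
three places. The Cole-Hopf transformation is no longer a step of its own,
because the chain rule behind \eqref{eq:gap} is already that transformation.
Optimality is read off a decomposition of $J$ into terms that are each smallest
at the candidate. Above all, the expansion of the Fokker-Planck operator on a
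product is gone, and with it all derivatives of $m^*$. It is replaced by the fact
that a nonnegative differentiable function of one real variable has zero
derivative where it vanishes. No further tool is brought in: the proof quotes
only It\^o's formula and the well-posedness of Lipschitz stochastic differential
equations.

Like the original, this is a verification proof. The solvability of the MFG
system is a hypothesis of the theorem, and we make no claim about it.

\appendix

\section{Standing assumptions}\label{app:assumptions}

These are the hypotheses of \cite{GHL} in our notation. Of the regularity of
$\mu_0$ allowed there, we keep only what is used. Below, $m$ and $m'$ range over
probability densities.

\begin{itemize}
\item[(A1)] \emph{Differentiability.} There are functions $F(t,x,m)$ and
$G(x,m)$, measurable in $(t,x)$, such that
\[
f(t,m)-f(t,m')=\int_0^1
\big\langle F\big(t,\cdot,m'+\varepsilon(m-m')\big),\,m-m'\big\rangle\,
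\dd\varepsilon
\]
whenever both terms on the left are finite. The same relation links $g$ to $G$.

\item[(A2)] \emph{Monotonicity.} For all $t,m,m'$,
\[
\langle F(t,\cdot,m)-F(t,\cdot,m'),\,m-m'\rangle\ge0,
\qquad
\langle G(\cdot,m)-G(\cdot,m'),\,m-m'\rangle\ge0 .
\]

\item[(A3)] \emph{Initial law.} $\mu_0$ is a probability density with finite
second moment.

\item[(A4)] \emph{A regular solution.} A pair $(v^*,m^*)$ solves
\eqref{eq:HJB}-\eqref{eq:FP} and has the following properties. The function
$v^*$ is in $C^{1,2}([0,T]\times\R^d)$, its gradient is Lipschitz in $x$
uniformly in $t$, and $|v^*|+|\partial_tv^*|+|\Delta v^*|\le C(1+|x|^2)$. The
density $m^*_t$ is the law of $X^*_t$, where
\[
\dd X^*_t=-c\nabla v^*(t,X^*_t)\,\dd t+\dd W_t,\qquad X^*_0=X_0 .
\]
Finally, $|F(t,x,m^*_t)|+|G(x,m^*_T)|\le C(1+|x|^2)$, and
$\int_0^Tf(t,m^*_t)\,\dd t+g(m^*_T)$ is finite.
\end{itemize}

\section{Proof of Theorem \ref{thm:main}}\label{app:proof}

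\paragraph{Setting.}
Put $V_t:=F(t,\cdot,m^*_t)$ and $\alpha^*_t:=\nabla\log\varphi(t,X^*_t)$. The
field $\nabla\log\varphi=-c\nabla v^*$ is continuous and uniformly Lipschitz in
$x$, hence of linear growth. Thus $\varphi$ is a potential, the equation for
$X^*$ has a pathwise unique solution, and $\alpha^*\in\mathcal A$ by (A3). By the
definitions of $\varphi$ and $\bar\varphi$, the process $X^*=X^{\alpha^*}$
satisfies \eqref{eq:SDE}, the system \eqref{eq:sinkhorn} restates the boundary
conditions $m^*_0=\mu_0$ and $G(\cdot,m^*_T)=v^*_T$, and
\[
R(\alpha^*,\varphi)=0 .
\]

\paragraph{Step 1: the identity.}
For a potential $\psi=e^w$, the chain rule gives
\begin{equation}\label{eq:chain}
D\psi/\psi=Dw+\tfrac12|\nabla w|^2 .
\end{equation}
For $w=-cv^*$ the right-hand side is $cV$ by \eqref{eq:HJB}. Hence
$D\varphi=cV\varphi$, which is \eqref{eq:PDE1}. For general $w$ and
$\alpha\in\mathcal A$, It\^o's formula and \eqref{eq:chain} give
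\[
\langle w_T,m^\alpha_T\rangle-\langle w_0,\mu_0\rangle
=\E\int_0^T\big(Dw+\alpha_t\cdot\nabla w\big)\,\dd t
=\E\int_0^T\Big(\frac{D\psi}{\psi}+\tfrac12|\alpha_t|^2
-\tfrac12|\alpha_t-\nabla w|^2\Big)\dd t,
\]
with all functions evaluated at $(t,X^\alpha_t)$. Each term is integrable and the
stochastic integral has mean zero, by the growth bound on $w$ and
$\sup_t\E|X^\alpha_t|^2<\infty$. This proves \eqref{eq:gap}.

\medskip
\paragraph{Step 2: varying the control.}
Take $\psi=\varphi$ in \eqref{eq:gap} and use it to eliminate the energy from
\eqref{eq:J}:
\begin{equation}\label{eq:split}
J(\alpha)=\tfrac1cR(\alpha,\varphi)
+\int_0^T\big[f(t,m^\alpha_t)-\langle V_t,m^\alpha_t\rangle\big]\dd t
+\big[g(m^\alpha_T)-\langle v^*_T,m^\alpha_T\rangle\big]
+\langle v^*_0,\mu_0\rangle .
\end{equation}
Both brackets are smallest at $\alpha=\alpha^*$. Indeed, $f(t,m^*_t)$ is finite
for a.e.\ $t$. For such $t$, either $f(t,m^\alpha_t)=+\infty$, or (A1) and (A2)
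give, with $\delta:=m^\alpha_t-m^*_t$,
\[
f(t,m^\alpha_t)-f(t,m^*_t)
=\int_0^1\langle F(t,\cdot,m^*_t+\varepsilon\delta),\delta\rangle\,
\dd\varepsilon\;\ge\;\langle V_t,\delta\rangle .
\]
The same line applies to $g$, since $v^*_T=G(\cdot,m^*_T)$. Therefore
\[
J(\alpha)\ge J(\alpha^*)+\tfrac1cR(\alpha,\varphi),
\]
where $J(\alpha^*)$ is finite by (A4). So $\alpha^*$ is optimal. Any optimal
$\alpha$ has $R(\alpha,\varphi)=0$, so $X^\alpha$ solves the equation of $X^*$.
By pathwise uniqueness $X^\alpha=X^*$, and then $\alpha=\alpha^*$.

\medskip
\paragraph{Step 3: varying the potential.}
Let $h\in C^{1,2}_c([0,T]\times\R^d)$. For small $|\varepsilon|$, the function
$\varphi+\varepsilon h$ is uniformly positive on the compact support of $h$ and
equals $\varphi$ elsewhere. It is thus a potential, and \eqref{eq:gap} can be
differentiated in $\varepsilon$ under the integrals. The map
$\varepsilon\mapsto R(\alpha^*,\varphi+\varepsilon h)$ is nonnegative and
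vanishes at $0$, so its derivative there is zero. Since
\[
\frac{\dd}{\dd\varepsilon}\Big|_{\varepsilon=0}\,
\frac{D\varphi+\varepsilon Dh}{\varphi+\varepsilon h}=\frac{Dh-cVh}{\varphi},
\]
this reads
\[
0=\int_0^T\Big\langle Dh_t-cV_th_t,\frac{m^*_t}{\varphi_t}\Big\rangle\dd t
-\Big\langle h_T,\frac{m^*_T}{\varphi_T}\Big\rangle
+\Big\langle h_0,\frac{m^*_0}{\varphi_0}\Big\rangle .
\]
As $m^*_t/\varphi_t=\bar\varphi_{T-t}$, this is \eqref{eq:weak}, the weak form of
\eqref{eq:PDE2}. If $m^*$ is $C^{1,2}$, so is $\bar\varphi$. Since $V$ is
continuous by \eqref{eq:HJB}, integration by parts then gives \eqref{eq:PDE2}
pointwise.
\qed

\medskip
\paragraph{Hard terminal constraint.}
The variant of \cite{GHL} with a prescribed terminal law is covered as well.
There one minimizes over the controls with $m^\alpha_T=\mu_T$, drops $g$, and
replaces the terminal condition in \eqref{eq:HJB} by $m^*_T=\mu_T$. The second
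bracket of \eqref{eq:split} is then the constant $-\langle v^*_T,\mu_T\rangle$,
and the second equation of \eqref{eq:sinkhorn} becomes
$\bar\varphi_0\varphi_T=\mu_T$. Nothing else changes.

\section{Proof of Proposition \ref{prop:converse}}\label{app:converse}

We use the superposition principle \cite[Theorem~2.5]{Trevisan} in the following
form. Let $b$ be a Borel vector field and $(\rho_t)_{t\in[0,T]}$ a weakly
continuous curve of probability measures such that
$\int_0^T\langle|b_t|,\rho_t\rangle\,\dd t<\infty$ and
\begin{equation}\label{eq:weakFP}
\int_0^T\langle Du_t+b_t\cdot\nabla u_t,\rho_t\rangle\,\dd t=0
\qquad\text{for all }u\in C^{1,2}_c((0,T)\times\R^d).
\end{equation}
Then $\dd Y_t=b(t,Y_t)\,\dd t+\dd W_t$ has a weak solution with
$\Law(Y_t)=\rho_t$ for all $t$.

\begin{proof}
Let $b:=\nabla\log\psi$, and let $\beta\in\mathcal A$ be the control generated by
this Lipschitz feedback, so that $R(\beta,\psi)=0$. For $h=\psi u$, equation
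\eqref{eq:PDE1} gives $Dh-cF(t,\cdot,\rho_t)h=\psi\,(Du+b\cdot\nabla u)$, so
\eqref{eq:weak} implies \eqref{eq:weakFP}. Since $\rho_0=\mu_0$, superposition
and uniqueness in law yield $\rho_t=m^\beta_t$.

We now run the monotonicity argument of Lasry and Lions \cite{LL} through the gap
identity. Apply \eqref{eq:gap} to each term of
$R(\beta,\varphi)-R(\beta,\psi)+R(\alpha^*,\psi)-R(\alpha^*,\varphi)$. The
energies and the initial terms cancel, and \eqref{eq:PDE1}, \eqref{eq:sinkhorn}
and (A2) leave
\begin{align*}
R(\beta,\varphi)+R(\alpha^*,\psi)
={}&-c\int_0^T\langle F(t,\cdot,\rho_t)-F(t,\cdot,m^*_t),\,\rho_t-m^*_t\rangle
\,\dd t\\
&-c\,\langle G(\cdot,\rho_T)-G(\cdot,m^*_T),\,\rho_T-m^*_T\rangle\;\le\;0 .
\end{align*}
Both gaps therefore vanish. As in Step~2, $\beta=\alpha^*$, and so $\rho=m^*$.
It follows from \eqref{eq:sinkhorn} that $\psi_T=\varphi_T$, and from
\eqref{eq:PDE1} that $D\psi/\psi=D\varphi/\varphi$.

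Put $z:=\log(\psi/\varphi)$. Along $X^*$ we have $\nabla z=0$
$\dd t\otimes\dd\PP$-a.e., because $R(\alpha^*,\psi)=0$, and then $Dz=0$ by
\eqref{eq:chain}. It\^o's formula gives $z(0,X_0)=z(T,X^*_T)=0$ a.s. Thus
$\psi_0=\varphi_0$ $\mu_0$-a.e., and
$\bar\psi_T=\mu_0/\psi_0=\mu_0/\varphi_0=\bar\varphi_T$ a.e.
\end{proof}

\end{document}
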